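# When Does Mirror Descent on a Reproducing Kernel Banach Space Have a Kernel Trick?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror descent on a reproducing kernel Banach space (RKBS) keeps its dual iterates in the span of $n$ kernel sections. Each step nevertheless passes through the inverse mirror map, which acts on an infinite-dimensional space. This paper asks when that passage is finite, meaning either that the primal iterates stay in a finite-dimensional space or that the algorithm can be run from finitely many kernel values.

We show that tensor kernels are the only mechanism. If either property holds for all data sets of two points, then, locally on a dense open set, the conjugate of the mirror map is a function of finitely many polynomials. No smoothness is assumed. We derive two consequences for Fréchet differentiable mirror maps. First, unless the space is isomorphic to a Hilbert space, the algorithm needs at least $\binom{n+3}{4}$ kernel values, and this bound is attained. Second, on $\ell_p$ and $L_p$ some mirror map has a kernel trick if and only if the conjugate exponent $q$ is an even integer. In that case the least number of kernel values, over all mirror maps, is exactly $\binom{n+q-1}{q}$.

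## 1 Introduction

Given observations $\{(\mathbf x_i,y_i)\}_{i=1}^n$ and a space $\mathcal B$ of real functions on an input set $\mathcal X$, least-squares learning solves

$$\min_{f\in\mathcal B}\ \sum_{i=1}^n (f(\mathbf x_i)-y_i)^2. \tag{1}$$

In a reproducing kernel Hilbert space, gradient descent on (1) is finite in two ways. Its iterates lie in an $n$-dimensional space that does not depend on the labels, and it can be run from the $\binom{n+1}{2}$ entries of the Gram matrix. These facts make infinite-dimensional models usable.

For a reflexive RKBS with kernel $K$ and mirror map $\Phi$, Kumar, Belkin and Pandit (2024) proposed the mirror descent algorithm (MDA)

$$\mathbf c^{(t)}=\mathbf c^{(t-1)}-2\eta\,\big(f_{t-1}(\mathbf x)-Y\big),\qquad f_t=(\partial\Phi)^{-1}\Big(\sum_{i=1}^n c^{(t)}_i K(\mathbf x_i,\cdot)\Big), \tag{2}$$

where $f(\mathbf x)=(f(\mathbf x_i))_i$ and $Y=(y_i)_i$. The state of the algorithm is a vector in $\mathbb R^n$, but updating it requires $f_t$, which need not have a finite description. Their implementation uses a space with finitely many centers, where the issue does not arise. This leaves a basic question: *for which spaces and which mirror maps is the MDA finite in the two ways that Hilbertian kernel methods are?*

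One non-Hilbertian mechanism is known. If $q=p/(p-1)$ is an even integer, then $\|g\|_q^q$ is a polynomial, and $\ell_p$-regularized learning can be expressed through a tensor kernel with $q$ arguments (Salzo and Suykens, 2020). Since the mirror map can be chosen freely, one might hope for more, such as a kernel trick on $\ell_{3/2}$, a cheaper one on $\ell_{4/3}$, or one unrelated to polynomials. Our results rule out all three.

1. **Structure of kernelizable mirror maps.** We allow any continuous summary of the kernel sections in place of the Gram matrix, and show that polynomial structure follows. The formal statement is Theorem 7.

   **Informal Theorem 1.** *Suppose that, for all pairs of kernel sections, the primal iterates stay in a finite-dimensional space, or that the MDA can be run from finitely many continuous functions of the pair. Then, locally on a dense open subset of $\mathcal B^*$, the convex conjugate of $\Phi$ has the form $\Theta(P_1,\dots,P_s)$ with continuous polynomials $P_j$.*

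2. **A gap between Hilbertizable spaces and all others.** A space is *Hilbertizable* if it is isomorphic to a Hilbert space. On such a space, $n$ primal dimensions and $\binom{n+1}{2}$ kernel values suffice. On every other space, every Fréchet differentiable mirror map needs at least $\binom{n+2}{3}$ dimensions and $\binom{n+3}{4}$ values (Theorem 15). In particular, kernels with two or three arguments never suffice there.

3. **The exact answer for $p$-norm spaces.** For even $q$, the tensor kernel is optimal among all Fréchet differentiable mirror maps and all continuous summaries. For every other $q$, none of these mirror maps has a kernel trick, even for two data points (Theorem 16).

Our results concern exact computation by one method that works for every kernel with sections in $\mathcal B^*$, as the Hilbertian trick does. Some uniformity of this kind is needed: for a single kernel on a Euclidean input space, the inputs themselves are a finite summary.

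### 1.1 Related Work

**Mirror descent on RKBS:** Kumar et al. (2024) introduced (2) and analyzed its convergence. They showed that a smooth and strongly convex functional exists only on a Hilbertizable space; see also Borchard and Wachsmuth (2025). Theorem 15 reaches the same class of spaces from a counting hypothesis, with no bounds on curvature.

**Representer theorems and kernelization:** Argyriou et al. (2009) and Dinuzzo and Schölkopf (2012) characterized the regularizers on Hilbert space whose solutions lie in the span of the data. Warmuth et al. (2014) related kernelization by inner products to rotation invariance. Schlegel (2019) characterized the regularizers on Banach spaces for which the *dual* element of a solution lies in the span of the data. For the MDA the dual statement is automatic. We study the primal side, and allow any finite dimension.

**Tensor kernels:** The closest work is that of Salzo and Suykens (2020) and Salzo et al. (2018), to whom the upper bounds in Theorem 16 are essentially due. They note that for other exponents their method needs a finite-dimensional feature map, but they do not exclude other methods. Li et al. (2021) separate even from non-even $q$ by the number of bits needed to approximate the $\ell_q$ norm on a subspace. Their bounds allow approximation and concern a prescribed function. Ours concern exact computation and cover all mirror maps on all reflexive spaces.

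**Polynomials and smoothness:** Reznick (1979) studied polynomial norms. Kurzweil (1954), Fabian et al. (1989) and Deville (1990) related separating polynomials to high-order smoothness. In our problem no smoothness is given, and the main work is to produce it. For this we adapt the averaging method from the regularity theory of functional equations (Járai, 2005). We then use a Wronskian argument along lines, of the kind applied by Timorin (2012) to smooth maps that send lines into hyperplanes. The conclusion is analogous to the Darmois–Koopman–Pitman theorem, in which sufficient statistics of bounded dimension force an exponential family (Koopman, 1936).

### 1.2 Roadmap

Section 2 defines the two finiteness properties. Section 3 proves the structure theorem and the lower bounds. Section 4 treats $p$-norm spaces and shows that the structure theorem has to be local. Four technical lemmas are proved in Appendix A.

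## 2 Preliminaries

*Notations:* Throughout, $\mathcal B$ is a real reflexive Banach space, and $\langle f,g\rangle$ pairs $f\in\mathcal B$ with $g\in\mathcal B^*$. The derivative $du(g)$ of a function $u$ on $\mathcal B^*$ is regarded as an element of $\mathcal B$, and $\partial_h$ is the derivative in direction $h$. A map is $C^{s,1}$ if its $s$-th Fréchet derivative exists and is Lipschitz. Open sets in hypotheses and constructions are nonempty. A *frame* for a family of $r$-dimensional subspaces $F(g)\subset\mathcal B$ is an $r$-tuple of maps whose values at $g$ form a basis of $F(g)$.

Linear independence of finitely many vectors is detected by a determinant of finitely many functionals. Hence the rank of a weakly continuous family of vectors is lower semicontinuous. We use this repeatedly.

*Kernel sections:* Any map $\mathbf x\mapsto K(\mathbf x,\cdot)\in\mathcal B^*$ whose range has dense span makes $\mathcal B$ an RKBS, through $f(\mathbf x)=\langle f,K(\mathbf x,\cdot)\rangle$. The inputs enter (2) only through the sections $g_i=K(\mathbf x_i,\cdot)$. Every tuple $\mathbf g=(g_1,\dots,g_n)\in(\mathcal B^*)^n$ arises from some kernel. We write $\mathbf g\cdot\mathbf c=\sum_i c_ig_i$.

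### 2.1 Basic Definitions for Polynomials

A homogeneous polynomial of degree $j$ is the restriction of a bounded symmetric $j$-linear form to the diagonal. A polynomial is a finite sum of these.

**Definition 1 (Tensorial functions).** A function $\Psi$ is *tensorial of order $d$* on an open set $U\subset\mathcal B^*$ if $\Psi=\Theta(P_1,\dots,P_s)$ on $U$, where the $P_j$ are polynomials of degree at most $d$ and $\Theta$ is a $C^1$ function on an open subset of $\mathbb R^s$. It is *generically tensorial of order $d$* if the union of such sets $U$ is dense.

**Definition 2 (Separating degree).** The *separating degree* $\sigma(X)$ of a Banach space $X$ is the least $d$ for which finitely many homogeneous polynomials $Q_j$, of degrees between $1$ and $d$, satisfy

$$\inf_{\|h\|=1}\max_j|Q_j(h)|>0.$$

We put $\sigma(X)=\infty$ if there is no such $d$.

The separating degree is invariant under isomorphisms and does not increase on passing to a subspace. It is at least $2$ in infinite dimension.

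### 2.2 Mirror Maps

**Definition 3 (Mirror map).** A *mirror map* is a continuous, strictly convex function $\Phi:\mathcal B\to\mathbb R$ such that every element of $\mathcal B^*$ is a subgradient of $\Phi$ at some point.

This is the notion of Kumar et al. (2024) for maps on the whole space, with continuity made explicit. When stating the algorithm they also take $\Phi$ to be Fréchet differentiable. We assume this only where we say so.

Let $\Psi=\Phi^*$ be the convex conjugate and let $G=(\partial\Phi)^{-1}$. The function $\Psi$ is finite, convex and lower semicontinuous, and its only subgradient at $g$ is $G(g)$. Standard convex analysis (Phelps, 1993) therefore gives the following facts.

- $\Psi$ is locally Lipschitz and Gâteaux differentiable, with derivative $G$.
- $G$ is locally bounded and norm-to-weak continuous.
- The chain rule holds for $\Psi$ along differentiable curves, and $\Psi$ is $C^1$ on finite-dimensional affine subspaces.

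### 2.3 Problem Setup

Fix $\eta>0$ and start (2) at $\mathbf c^{(0)}=0$. Put $\psi_{\mathbf g}(\mathbf c)=\Psi(\mathbf g\cdot\mathbf c)$. The algorithm then reads

$$\mathbf c^{(t)}=\mathbf c^{(t-1)}-2\eta\big(\nabla\psi_{\mathbf g}(\mathbf c^{(t-1)})-Y\big),\qquad f_t=G(\mathbf g\cdot\mathbf c^{(t)}).$$

As $Y$ ranges over $\mathbb R^n$, so does $\mathbf c^{(1)}$.

**Definition 4 (Primal span).** The *primal span* $E(\mathbf g)$ is the linear span of the iterates $f_t$ over all $t$ and all $Y\in\mathbb R^n$. Equivalently, $E(\mathbf g)=\operatorname{span}G(\operatorname{span}\mathbf g)$.

By the optimality condition for a convex function on an affine subspace, $E(\mathbf g)$ is also the span of all interpolants that minimize $\Phi$. Finiteness of its dimension is thus a representer theorem in the primal space.

**Definition 5 (Kernel trick).** A *kernel trick of size $N$ on $n$ points* is a continuous map $\kappa:(\mathcal B^*)^n\to\mathbb R^N$ such that, whenever $\kappa(\mathbf g)=\kappa(\mathbf g')$, the tuples $\mathbf g$ and $\mathbf g'$ produce the same sequence $(\mathbf c^{(t)})$ for every $Y$.

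The first two iterates, over all $Y$, determine $\nabla\psi_{\mathbf g}$. Since $\psi_{\mathbf g}(0)=\Psi(0)$, the definition is equivalent to

$$\kappa(\mathbf g)=\kappa(\mathbf g')\ \Longrightarrow\ \psi_{\mathbf g}=\psi_{\mathbf g'}. \tag{3}$$

We place no restriction on how the iterates are computed from $\kappa(\mathbf g)$.

**Remark 6 (Tensor kernels suffice).** Suppose that $\Psi$ is, on all of $\mathcal B^*$, a function of polynomials $P_1,\dots,P_s$ of degree at most $d$. Then the $O(n^d)$ coefficients of the polynomials $\mathbf c\mapsto P_j(\mathbf g\cdot\mathbf c)$ form a kernel trick. Up to multinomial factors, they are values of multilinear forms on kernel sections, that is, values of tensor kernels.

Similarly, if $\Psi$ is tensorial of order $d$ on $U$, then $G(g)\in\operatorname{span}\{dP_j(g)\}$ on $U$. Hence $G(U\cap\operatorname{span}\mathbf g)$ spans $O(n^{d-1})$ dimensions.

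## 3 Theoretical Results: Kernel Tricks for Mirror Descent

### 3.1 Every kernel trick is generically tensorial

Our main result is a converse to Remark 6.

**Theorem 7 (structure).** *Let $\Phi$ be a mirror map, and let $n\ge2$ and $d\ge1$. Each of the following conditions implies that $\Psi$ is generically tensorial of order $d$:*

*(a) $\dim E(\mathbf g)<\binom{n+d-1}{d}$ for all $\mathbf g\in(\mathcal B^*)^n$;*

*(b) there is a kernel trick of size $N<\binom{n+d}{d+1}$ on $n$ points.*

*If we assume only that $E(g_1,g_2)$ is finite-dimensional for every pair, then the open sets on which $\Psi$ is tensorial of some finite order have dense union.*

For example, suppose that the MDA can be run from a fixed finite list of continuous functions of $d$ sections, evaluated on all $d$-tuples of the data. Then $N=O(n^d)$, so (b) holds for large $n$.

We deduce the theorem from a local statement. For $\mathbf h=(h_1,\dots,h_k)$, put

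$$S(g,\mathbf h)=\operatorname{span}G(g+\operatorname{span}\mathbf h).$$

**Proposition 8.** *Let $k,d\ge1$ and $D=\binom{k+d}{d}$. Let $U,H_1,\dots,H_k\subset\mathcal B^*$ be open. If $\dim S(g,\mathbf h)<D$ on $U\times H_1\times\dots\times H_k$, then $\Psi$ is tensorial of order $d$ on some open subset of $U$.*

The hypothesis does not make $G$ smooth, because the outer function $\Theta$ can be rough. The key point is that $G(g)$ always lies in a finite-dimensional subspace that does vary smoothly.

**Lemma 9 (automatic regularity).** *Suppose that $\dim\operatorname{span}G(g+\mathbb Rh)$ is bounded on an open set $U\times H_1$, and that $G$ does not vanish identically on any open subset of $U$. Then there are open sets $U_1\subset U$ and $H_0\subset H_1$, an integer $r\ge1$, and $r$-dimensional subspaces $F(g)\subset\mathcal B$ for $g\in U_1$, such that:*

*(i) $G(g)\in F(g)\subset\operatorname{span}G(g+\mathbb Rh)$ for all $g\in U_1$ and $h\in H_0$;*

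*(ii) for every $\ell$, the family $F$ has a $C^\ell$ frame on some open subset of $U_1$.*

The next lemma treats smooth functions, which need not be convex.

**Lemma 10 (smooth case).** *Let $k,d,D$ be as in Proposition 8, and let $u$ be a $C^{2D+2}$ function on an open set $W\subset\mathcal B^*$. Suppose that, for all $g\in W$ and all $\mathbf h$ in an open subset of $(\mathcal B^*)^k$, the values of $du$ on $W\cap(g+\operatorname{span}\mathbf h)$ span fewer than $D$ dimensions. Then there are finitely many polynomials $P_j$ of degree at most $d$ such that $du(g)\in\operatorname{span}\{dP_j(g)\}$ on some open subset of $W$.*

The third lemma connects the two finiteness properties.

**Lemma 11 (size and span).** *Suppose that there is a kernel trick of size $N$ on $k+1$ points. If $\dim S(g,\mathbf h)\ge\binom{k+d}{d}$ for some $(g,\mathbf h)$, then $N\ge\binom{k+d+1}{d+1}$.*

These lemmas are proved in Appendices A.1–A.3.

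**Proof of Proposition 8.** If $G$ vanishes on a ball in $U$, then $\Psi$ is constant there and we are done. Otherwise take $F$ from Lemma 9, on an open set where it has a $C^{2D+r+5}$ frame.

*Step 1: smooth first integrals.* Suppose that subspaces $F'(g)$ satisfy $G(g)\in F'(g)\subset F(g)$ and have a $C^s$ frame, $s\ge2$, on an open set. Their annihilators $\mathcal D(g)\subset\mathcal B^*$ form a $C^s$ distribution of finite codimension.

Let $\zeta_1,\zeta_2$ be local $C^s$ vector fields in $\mathcal D$. By the chain rule, $\Psi$ is constant along their flows. The commutator of the two flows for time $\tau$ moves $g$ to $g+\tau^2[\zeta_1,\zeta_2](g)+o(\tau^2)$. Since $\Psi$ is locally Lipschitz and Gâteaux differentiable, it follows that

$$\langle G(g),[\zeta_1,\zeta_2](g)\rangle=0.$$

If this bracket lies outside $\mathcal D$ at some point, consider near that point the subspaces

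$$F''(g)=\{f\in F'(g):\langle f,[\zeta_1,\zeta_2](g)\rangle=0\}.$$

They still contain $G(g)$, have dimension one less, and have a $C^{s-1}$ frame.

Starting from $F'=F$, this reduction stops after fewer than $r$ steps. The final distribution is involutive and of class $C^{2D+5}$. The Frobenius theorem in Banach spaces (Lang, 1999, Chapter VI) gives $C^{2D+2}$ functions $u_1,\dots,u_{r'}$ on an open set $W$ whose derivatives form a frame for the final family $F'$. Thus

$$G(g)\in\operatorname{span}\{du_1(g),\dots,du_{r'}(g)\}\subset F(g)\qquad(g\in W). \tag{4}$$

*Step 2: polynomials.* Let $g\in W$, $\mathbf h\in H_0\times H_2\times\dots\times H_k$, and $g'\in W\cap(g+\operatorname{span}\mathbf h)$. By (4) and Lemma 9(i),

$$du_l(g')\in\operatorname{span}G(g'+\mathbb Rh_1)\subset S(g,\mathbf h).$$

Hence Lemma 10 applies to each $u_l$ on every open subset of $W$. Apply it to $u_1,\dots,u_{r'}$ in turn, shrinking the open set each time. By (4), we obtain finitely many polynomials of degree at most $d$ such that $G(g)\in\operatorname{span}\{dP_j(g)\}$ on an open set.

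*Step 3: the outer function.* Work near a point of this set where the rank of $\{dP_j(g)\}$ is maximal, and keep a subfamily $P=(P_1,\dots,P_s)$ whose derivatives form a basis of the span. Then $P$ is a submersion. There is therefore a smooth local parametrization $\Gamma(a,z)$ of $\mathcal B^*$, defined on a product of balls, with $P(\Gamma(a,z))=a\in\mathbb R^s$.

All directional derivatives of $\Psi\circ\Gamma$ in $z$ vanish. So $\Psi=\Theta\circ P$ with $\Theta(a)=\Psi(\Gamma(a,0))$. The partial derivatives $\langle G(\Gamma(a,0)),\partial_{a_j}\Gamma(a,0)\rangle$ of $\Theta$ are continuous. ∎

**Proof of Theorem 7.** Take $k=n-1$, so that $D=\binom{n+d-1}{d}$. Under (a) we have $\dim S<D$ everywhere, because $S(g,\mathbf h)\subset E(g,h_1,\dots,h_k)$. Under (b) the same bound follows from Lemma 11. In either case Proposition 8 applies to every open set $U$.

For the last assertion, the closed sets $\{(g,h):\dim E(g,h)\le d\}$, $d\ge1$, cover $(\mathcal B^*)^2$. By Baire's theorem, for every open $U$ one of them contains an open product $U'\times H_1$ with $U'\subset U$. Apply Proposition 8 with $k=1$. ∎

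### 3.2 Non-existence and lower bounds for all mirror maps

Local information about one mirror map already constrains the whole space.

**Lemma 12.** *If $\Phi$ is a Fréchet differentiable mirror map and $\Psi$ is tensorial of order $d$ on some open set, then $\sigma(\mathcal B^*)\le d$.*

**Proof.** Let $\Psi=\Theta(P_1,\dots,P_s)$ on the closed ball of radius $\rho$ about $g_0$, and put $f_0=G(g_0)$. The derivative of $\Phi$ at $f_0$ is $g_0$. Hence there is $\tau>0$ with

$$\Phi(f_0+w)\le\Phi(f_0)+\langle w,g_0\rangle+\rho\tau/2\qquad\text{whenever }\|w\|=\tau.$$

Insert this bound into $\Psi(g_0+h)\ge\langle f_0+w,g_0+h\rangle-\Phi(f_0+w)$ and take the supremum over such $w$. For $\|h\|=\rho$ we obtain

$$\Psi(g_0+h)\ge\Psi(g_0)+\langle f_0,h\rangle+\rho\tau/2. \tag{5}$$

Consider the linear form $f_0$ together with the homogeneous components of positive degree of the polynomials $h\mapsto P_j(g_0+h)$. If this family failed the condition in Definition 2, all its members would tend to zero along a sequence $h_i$ with $\|h_i\|=\rho$. Then $\Psi(g_0+h_i)\to\Psi(g_0)$ and $\langle f_0,h_i\rangle\to0$, contradicting (5). ∎

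**Theorem 13 (lower bounds).** *Let $\mathcal B$ be infinite-dimensional, let $\Phi$ be any Fréchet differentiable mirror map, and let $n\ge2$. Write $\sigma=\sigma(\mathcal B^*)$.*

*(i) If $\sigma<\infty$, then $\dim E(\mathbf g)\ge\binom{n+\sigma-2}{\sigma-1}$ on a dense open set of tuples, and every kernel trick on $n$ points has size at least $\binom{n+\sigma-1}{\sigma}$.*

*(ii) If $\sigma=\infty$, then $E(\mathbf g)$ is infinite-dimensional on a dense $G_\delta$ set of tuples, and there is no kernel trick on $n$ points.*

**Proof.** Let $1\le d<\sigma$. By Lemma 12, $\Psi$ is not tensorial of order $d$ on any open set. By Proposition 8, the closed set $\{\mathbf g:\dim E(\mathbf g)<\binom{n+d-1}{d}\}$ has empty interior. By Theorem 7(b), every kernel trick has size at least $\binom{n+d}{d+1}$. Taking $d=\sigma-1$ gives (i). Letting $d\to\infty$ and using Baire's theorem gives (ii). ∎

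We do not claim that every space with $\sigma(\mathcal B^*)<\infty$ has a kernel trick. By Remark 6 it does if $\mathcal B^*$ has an equivalent norm with a polynomial power and the corresponding squared norm on $\mathcal B$ is a mirror map. This covers the two classes treated next, where the bounds are exact.

### 3.3 Hilbertizable spaces: a gap between quadratic and quartic size

We need the following fact about low degrees. Statements of this type are familiar in the theory of separating polynomials (Gonzalo and Jaramillo, 1997), and we include a proof in Appendix A.4.

**Lemma 14.** *If $\sigma(X)\le3$, then $X$ is Hilbertizable.*

**Theorem 15 (gap).** *For a reflexive Banach space $\mathcal B$, the following are equivalent.*

1. *$\mathcal B$ is Hilbertizable.*
2. *Some Fréchet differentiable mirror map has, for every $n$, primal spans of dimension at most $n$ and a kernel trick of size $\binom{n+1}{2}$.*
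3. *For some $n\ge2$, some Fréchet differentiable mirror map has $\dim E(\mathbf g)<\binom{n+2}{3}$ for all $\mathbf g\in(\mathcal B^*)^n$.*
4. *For some $n\ge2$, some Fréchet differentiable mirror map has a kernel trick of size less than $\binom{n+3}{4}$ on $n$ points.*

**Proof.** Under condition 1, half the square of an equivalent Hilbert norm satisfies condition 2, with the Gram matrix as the kernel trick. Condition 2 implies conditions 3 and 4 with $n=2$.

Under condition 3 or 4, Theorem 7 applies with $d=3$. Lemma 12 gives $\sigma(\mathcal B^*)\le3$. By Lemma 14, $\mathcal B^*$ is Hilbertizable, and hence so is $\mathcal B$. ∎

Both thresholds are sharp, as the case $p=4/3$ below shows.

## 4 Examples: $p$-norm Spaces and the Limits of the Structure Theorem

With countably many centers, the $p$-norm spaces of Kumar et al. (2024) become those of Xu and Ye (2019), which are isometric to $\ell_p$. The next theorem also covers the Sobolev spaces on Euclidean space, which are isomorphic to $L_p$.

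**Theorem 16 ($p$-norm spaces).** *Let $1<p<\infty$, $q=p/(p-1)$ and $n\ge2$. Let $\mathcal B$ be isomorphic to $\ell_p$ or $L_p[0,1]$, and let $\Phi$ range over all Fréchet differentiable mirror maps on $\mathcal B$.*

*(i) If $q$ is an even integer, then*

$$\min_\Phi\ \sup_{\mathbf g}\ \dim E(\mathbf g)=\binom{n+q-2}{q-1},$$

*and the least size of a kernel trick on $n$ points, over all $\Phi$, is $\binom{n+q-1}{q}$.*

*(ii) Otherwise no $\Phi$ has a kernel trick on $n$ points, and for every $\Phi$ the primal span is infinite-dimensional on a dense $G_\delta$ set of tuples.*

**Proof.** The assertions are invariant under isomorphisms, so assume that $\mathcal B$ is $\ell_p$ or $L_p$. Then $\mathcal B^*$ contains $\ell_q$.

If $q$ is not an even integer, no polynomial on $\ell_q$ that vanishes at $0$ is bounded away from zero on the unit sphere (Kurzweil, 1954). Applying this to $\sum_jQ_j^2$ shows that $\sigma(\mathcal B^*)=\infty$. Now (ii) follows from Theorem 13.

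Let $q$ be even. Polynomials of degree less than $q$ on $\ell_q$ are weakly sequentially continuous (Pełczyński, 1957). The homogeneous ones of positive degree therefore tend to zero along the unit vector basis. On the other hand, $\|g\|_q^q$ is a polynomial. Hence $\sigma(\mathcal B^*)=q$, and Theorem 13 gives the lower bounds.

For the upper bounds take $\Phi=\frac12\|\cdot\|_p^2$. Then $\Psi=\frac12\|\cdot\|_q^2$, and $G(g)=g^{q-1}/\|g\|_q^{q-2}$ for $g\neq0$. So $E(\mathbf g)$ lies in the span of the $\binom{n+q-2}{q-1}$ pointwise products $g_{i_1}\cdots g_{i_{q-1}}$. The function $\psi_{\mathbf g}$ is determined by the $\binom{n+q-1}{q}$ numbers $\int g_{i_1}\cdots g_{i_q}$, with a sum in place of the integral for $\ell_q$. ∎

The experiments of Kumar et al. (2024) use, up to rounding, $q\in\{2,\,2.5,\,3,\,3.5,\,4,\,5\}$. With infinitely many centers, exactly two of these spaces admit a kernel trick, namely those with $p=2$ and $p=4/3$.

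**The exceptional set cannot be removed.** We show that hypothesis (a) of Theorem 7 does not make $\Psi$ tensorial near every point, even when $\Psi$ is $C^\infty$.

On $\ell_2$, let $a_j=2^{-j}e_j$ and $\rho_j=2^{-j}/10$. The open balls $B_j$ with centers $a_j$ and radii $\rho_j$ are disjoint. Take a smooth function $\theta$ with $\theta'<0$ on $[0,1)$ and $\theta=0$ on $[1,\infty)$, and put

$$\Psi(g)=\tfrac12\|g\|^2+\sum_j\varepsilon_j\,\theta\big(\|g-a_j\|^2/\rho_j^2\big).$$

If the $\varepsilon_j>0$ are small and decrease fast enough, then $\Psi$ is $C^\infty$ with Hessian between $\frac12I$ and $\frac32I$. Its conjugate is then a Fréchet differentiable mirror map.

An $n$-dimensional subspace meets $B_j$ only if the projection of $e_j$ onto it has squared norm at least $0.99$. This happens for at most $2n$ indices $j$. Since $G(g)\in\operatorname{span}\{g,e_j\}$ on $B_j$ and $G(g)=g$ outside the balls, we get $\dim E(\mathbf g)\le3n$.

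Suppose that $\Psi=\Theta(P_1,\dots,P_s)$ near $0$, and put $M(g)=\operatorname{span}\{g,dP_1(g),\dots,dP_s(g)\}$. For large $j$ we have $e_j\in M(g)$ throughout $B_j$, because $\theta'\ne0$ there. Let $g^*$ maximize $\dim M(g)$ over $\ell_2$. The condition

$$\dim(M(g)+\mathbb Re_j)\le\dim M(g^*)$$

is given by polynomial equations in $g$. It holds on $B_j$, so it holds at $g^*$. Thus the finite-dimensional space $M(g^*)$ contains $e_j$ for all large $j$, a contradiction.

## Appendix A. Technical Proofs

### A.1 Automatic regularity: Proof of Lemma 9

The idea is that $F(g)$ can be reconstructed by linear algebra from data at sample points on several lines through $g$. The lines can be tilted, and averaging over the tilt gains a derivative.

**Step 1: spans along lines.** For an open set $W$, put

$$L_W(g,h)=\operatorname{span}G\big(W\cap(g+\mathbb Rh)\big).$$

Its dimension is lower semicontinuous in $(g,h)$. Choose open sets $U'\subset U$ and $H'\subset H_1$ that minimize the integer $m=\max_{U'\times H'}\dim L_{U'}$. Write $L=L_{U'}$, and take an open product $U_0\times H_0\subset U'\times H'$ on which $\dim L=m$. The space $L(g,h)$ depends only on the line $g+\mathbb Rh$, and it contains $G(g)$ for $g\in U_0$. In particular $m\ge1$.

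For every open $W\subset U_0$,

$$\{(g,h)\in W\times H_0: L_W(g,h)=L(g,h)\}\ \text{ is open and dense in }W\times H_0. \tag{6}$$

It is open because it is the set where $\dim L_W\ge m$. For density, let $W''\times H''$ be an open product inside $W\times H_0$. By minimality of $m$ it contains a point where $\dim L_{W''}\ge m$, and we have $L_{W''}\subset L_W\subset L$.

**Step 2: the family $F$.** For $g\in U_0$, define

$$F(g)=\bigcap_{h\in H_0}L(g,h).$$

This satisfies (i). Since $\dim L=m$, each $F(g)$ is already an intersection of $m+1$ of these spaces.

Let $M=m(m+1)$. For $b=(b_{ji})\in\mathcal B^M$, indexed by $0\le j\le m$ and $1\le i\le m$, define $T_b:\mathbb R^M\to\mathcal B^m$ by

$$T_b\alpha=\Big(\sum_i\alpha_{ji}b_{ji}-\sum_i\alpha_{0i}b_{0i}\Big)_{j=1}^m.$$

If $(b_{ji})_i$ is a basis of $L(g,\xi_j)$ for each $j$, then $\alpha\mapsto\sum_i\alpha_{0i}b_{0i}$ maps $\ker T_b$ isomorphically onto $\bigcap_jL(g,\xi_j)$.

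Locally such bases can be taken of the form $G(g+t_{ji}\xi_j)$ with fixed $t_{ji}$, and these are weakly continuous. Hence $\dim\bigcap_jL(g,\xi_j)$ is upper semicontinuous on $U_0\times H_0^{m+1}$. Its minimum $r$ is therefore attained throughout an open product $U_1\times\Xi_0\times\dots\times\Xi_m$. As $\dim F(g)\ge r$, on this product we have

$$F(g)=\bigcap_{j=0}^mL(g,\xi_j),\qquad\dim F(g)=r. \tag{7}$$

Also $r\ge1$, since $G$ does not vanish identically on $U_1$.

**Step 3: a reconstruction formula.** Let $W\subset U_1$ be any open set. By (6), for each $j$ the points $g\in W$ that admit $\xi_j\in\Xi_j$ with $L_W(g,\xi_j)=L(g,\xi_j)$ form a dense open subset of $W$. Choose $g_0$ in all these sets, with corresponding directions $\xi_j$. There are then numbers $t_{ji}$ such that

$$z_{ji}=g_0+t_{ji}\xi_j\in W,\qquad b^0_{ji}=G(z_{ji})\ \ (1\le i\le m)\ \text{ is a basis of }L(g_0,\xi_j).$$

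After a small perturbation, every $t_{ji}$ is nonzero.

Choose $v_1,\dots,v_r\in\mathcal B^*$ that separate the points of $F(g_0)$. Choose also $M-r$ bounded functionals $\lambda$ on $\mathcal B^m$ that separate the points of the range of $T_{b^0}$. Let $A(b)$ be the $M\times M$ matrix whose first $r$ rows are the forms $\alpha\mapsto\langle\sum_i\alpha_{0i}b_{0i},v_l\rangle$, and whose remaining rows are the forms $\alpha\mapsto\lambda(T_b\alpha)$. Then $A(b^0)$ is invertible. Moreover, $A(b)$ depends linearly on the restrictions of the $b_{ji}$ to one finite-dimensional subspace $V\subset\mathcal B^*$.

Where $A(b)$ is invertible, define

$$R_l(b)=\sum_i\big(A(b)^{-1}\big)_{0i,\,l}\ b_{0i},\qquad R=(R_1,\dots,R_r).$$

The map $R$ is smooth, and each of its derivatives is bounded near $b^0$.

Suppose that $g\in U_1$, that $(b_{ji})_i$ is a basis of $L(g,\xi_j+w)$ with $\xi_j+w\in\Xi_j$ for each $j$, and that $A(b)$ is invertible. The last $M-r$ rows of $A(b)$ have an $r$-dimensional null space that contains $\ker T_b$. By (7), the two spaces coincide. The first $r$ columns of $A(b)^{-1}$ therefore lie in $\ker T_b$, and

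$$R(b)=f(g), \tag{8}$$

where $f(g)=(f_1(g),\dots,f_r(g))$ is the unique basis of $F(g)$ dual to $v_1,\dots,v_r$. The right side depends neither on $w$ nor on the choice of bases.

**Step 4: convexity gives a Lipschitz frame.** Apply Step 3 with $W=U_1$, and put

$$b_{ji}(g,w)=G\big(g+t_{ji}(\xi_j+w)\big).$$

By weak continuity and local boundedness of $G$, there is $\rho>0$ such that (8) holds for $\|g-g_0\|,\|w\|\le\rho$, with $b$ and $A(b)^{-1}$ uniformly bounded. We may also assume that $\Psi$ is Lipschitz on the balls of radius $2\rho$ about the points $z_{ji}$.

Fix unit vectors $e,v\in\mathcal B^*$ and let $Z=V+\mathbb Re+\mathbb Rv$. By John's theorem, $Z$ has a Euclidean norm with $\|z\|\le|z|\le\gamma\|z\|$, where $\gamma=\sqrt{\dim V+2}$. Let $\|g-g_0\|\le\rho/2$ and $|\tau|\le\rho/(4\gamma)$. The constants $C$ below are independent of $g,e,v,\tau$.

The functions $\varphi_{ji}(z)=\Psi(g+t_{ji}\xi_j+z)$ on $Z$ are convex and $C^1$, and they are uniformly Lipschitz on $\{|z|\le\rho\}$. Their gradients represent the restrictions to $Z$ of the corresponding values of $G$. The formula for $R$ and (8) give, for $w\in Z$ with $|w|\le\rho$,

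$$|\langle f_l(g+\tau e)-f_l(g),v\rangle|\le C\sum_{j,i}\big|\nabla\varphi_{ji}(t_{ji}w+\tau e)-\nabla\varphi_{ji}(t_{ji}w)\big|. \tag{9}$$

The Hessian of a smooth convex function $\varphi$ has operator norm at most $\Delta\varphi$. If $\varphi$ is Lipschitz on the ball and $|a|\le\rho/4$, the divergence theorem therefore gives

$$\int_{|z|\le\rho/4}|\nabla\varphi(z+a)-\nabla\varphi(z)|\,dz\le|a|\int_{|z|\le\rho/2}\Delta\varphi\,dz\le C\operatorname{Lip}(\varphi)\,|a|.$$

By mollification, the outer inequality holds for each $\varphi_{ji}$.

Average (9) over the ball $|w|\le\rho/(4\max_{j,i}\{1,|t_{ji}|\})$ in $Z$. The left side does not depend on $w$. Since the $t_{ji}$ are nonzero and $\dim Z\le\dim V+2$, the average of the right side is at most $C|\tau|$. As $e$ and $v$ were arbitrary, $f$ is Lipschitz near $g_0$.

**Step 5: gaining one derivative.** Suppose that $F$ has a $C^{s,1}$ frame on an open set $W\subset U_1$, where $s\ge0$. Apply Step 3 to this $W$. Let $\phi_{ji}$ be the constant linear combination of the frame with $\phi_{ji}(z_{ji})=b^0_{ji}$, and now put

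$$b_{ji}(g,w)=\phi_{ji}\big(g+t_{ji}(\xi_j+w)\big).$$

Let $(g,w)$ be near $(g_0,0)$. The point $z=g+t_{ji}(\xi_j+w)$ satisfies $F(z)\subset L(z,\xi_j+w)=L(g,\xi_j+w)$. By continuity, $(b_{ji}(g,w))_i$ is therefore a basis of $L(g,\xi_j+w)$, and (8) holds.

Fix $g$ near $g_0$ and a unit vector $e$. Write $\nu=(j,i)$ and $\beta_\nu(x)=\phi_\nu(g+t_\nu\xi_j+xe)$. For some $\delta>0$ independent of $g$ and $e$, formula (8) at the point $g+\tau e$ with $w=\vartheta e$ reads

$$f(g+\tau e)=R\big((\beta_\nu(\tau+t_\nu\vartheta))_\nu\big),\qquad|\tau|,|\vartheta|<\delta.$$

Let $J_\nu(\tau,\vartheta)$ be the partial derivative of $R$ in its $\nu$-th argument at this point. It is $C^{s,1}$ in $(\tau,\vartheta)$, with uniform bounds. The curves $\beta_\nu$ are uniformly Lipschitz, and they are differentiable almost everywhere because $\mathcal B$ is reflexive.

Multiply the identity by a function $\chi\in C_c^\infty(-\delta,\delta)$ of integral one, integrate in $\vartheta$, and differentiate in $\tau$. Dominated convergence and the substitution $x=\tau+t_\nu\vartheta$ give

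$$\frac{d}{d\tau}f(g+\tau e)=\sum_\nu\frac1{|t_\nu|}\int\chi\Big(\frac{x-\tau}{t_\nu}\Big)\,J_\nu\Big(\tau,\frac{x-\tau}{t_\nu}\Big)\,\beta_\nu'(x)\,dx.$$

The bounded factor $\beta'_\nu(x)$ no longer involves $\tau$, and the other factors are uniformly $C^{s,1}$ in $\tau$. Hence $f$ is $C^{s+1,1}$ on every segment in a ball about $g_0$, with one constant for all unit-speed segments.

A locally bounded map from a ball of a Banach space into a Banach space that has this property is $C^{s+1,1}$ in the Fréchet sense (Johanis and Zajíček, 2015; see also Hájek and Johanis, 2014, Chapter 1). Induction on $s$, starting from Step 4, proves (ii). ∎

### A.2 The smooth case: Proof of Lemma 10

Put $\omega=du$ and $\partial_{\mathbf h}^\alpha=\partial_{h_1}^{\alpha_1}\cdots\partial_{h_k}^{\alpha_k}$. For $\mathbf h$ in the given open set, all derivatives $\partial^\alpha_{\mathbf h}\omega(g)$ lie in a space of dimension less than $D$. Hence each of the families

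$$\{\partial_{h_1}^i\omega(g):0\le i\le D\},\qquad\{\partial^\alpha_{\mathbf h}\omega(g):|\alpha|\le d\}$$

is linearly dependent. Dependence is expressed by polynomial equations in $\mathbf h$, so it holds for all $g\in W$ and all $\mathbf h\in(\mathcal B^*)^k$.

**Step 1: a differential equation along lines.** Let $a\le D$ be least such that $\omega(g),\partial_h\omega(g),\dots,\partial_h^a\omega(g)$ are dependent for all $(g,h)\in W\times\mathcal B^*$. If $a=0$, then $\omega=0$ and there is nothing to prove.

Otherwise let $\Omega$ be the nonempty open set where the first $a$ of these vectors are independent. It is invariant under nonzero scalings of $h$. Replace $W$ by the projection of $\Omega$ onto the first factor. For each $g\in W$, the section $\Omega_g$ is dense, because it contains the set where a nonzero polynomial in $h$ does not vanish.

On $\Omega$ we have $\partial_h^a\omega=\sum_{i<a}\lambda_i\,\partial_h^i\omega$ with continuous scalar coefficients. Suppose that $(g+th,h)\in\Omega$ for all $t\in[0,1]$. If $v\in\mathcal B^*$ annihilates $\partial^i_h\omega(g)$ for all $i<a$, then $t\mapsto\langle\omega(g+th),v\rangle$ solves a linear differential equation of order $a$ with zero initial data, so it vanishes. Therefore

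$$\omega(g+h)\in\operatorname{span}\{\partial_h^i\omega(g):i\le D\}. \tag{10}$$

**Step 2: lowering the degree.** Let $j\le d$ be least such that $\{\partial^\alpha_{\mathbf h}\omega(g):|\alpha|\le j\}$ is dependent for all $(g,\mathbf h)\in W\times(\mathcal B^*)^k$. We have $j\ge1$, since $\omega\ne0$ on $W$. Within the nonempty open set where the derivatives of order less than $j$ are independent, choose $(g_0,\mathbf h)$ at which the derivatives of order at most $j$ have maximal rank.

At this point there is a relation $\pi(\partial_{h_1},\dots,\partial_{h_k})\,\omega(g_0)=0$, where $\pi$ is a polynomial of degree exactly $j$. An invertible linear change of the tuple $\mathbf h$ preserves the independence and the rank just mentioned. Since the leading form of $\pi$ is nonzero, such a change makes the coefficient of $\partial_{h_1}^j$ nonzero.

The derivatives with $|\alpha|\le j$ and $\alpha_1<j$ then already attain the maximal rank. A basis chosen among them stays independent near $(g_0,\mathbf h)$, and by maximality it continues to span. So on a neighborhood of $(g_0,\mathbf h)$,

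$$\partial_{h_1}^j\omega=\sum_{|\alpha|\le j,\ \alpha_1<j}\mu_\alpha\,\partial^\alpha_{\mathbf h}\omega, \tag{11}$$

where the $\mu_\alpha$ are of class $C^D$ by Cramer's rule.

Let $\gamma$ be a multi-index with $|\gamma|\le D$ and $\gamma_1\ge j$. Apply $\partial_{\mathbf h}^{\gamma-(j,0,\dots,0)}$ to (11) in the variable $g$. By the Leibniz rule, $\partial^\gamma_{\mathbf h}\omega$ is a combination of derivatives $\partial^\alpha_{\mathbf h}\omega$ with $|\alpha|\le|\gamma|$ and $\alpha_1<\gamma_1$. By induction on $\gamma_1$, it is a combination of those with $|\alpha|\le D$ and $\alpha_1<j$.

Now fix $g_0,h_2,\dots,h_k$, and write $\partial^\beta$ for derivatives in the directions $h_2,\dots,h_k$. For all $h$ in a neighborhood $O$ of $h_1$, we have shown that

$$\operatorname{span}\{\partial_h^i\omega(g_0):i\le D\}\subset\operatorname{span}\{\partial_h^i\partial^\beta\omega(g_0):i<j,\ i+|\beta|\le D\}. \tag{12}$$

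Both sides are unchanged when $h$ is multiplied by a nonzero scalar.

**Step 3: the polynomials.** Pick $\bar h\in O\cap\Omega_{g_0}$. For small $\varepsilon>0$ we have $(g_0+t\varepsilon\bar h,\varepsilon\bar h)\in\Omega$ for all $t\in[0,1]$. By compactness of $[0,1]$, both (10) with $g=g_0$ and (12) hold for all $h$ near $\varepsilon\bar h$.

For $i<j$ and $i+|\beta|\le D$, define $P_{i\beta}$ by

$$P_{i\beta}(g_0+h)=\frac1{i+1}\,\partial_h^{\,i+1}\partial^\beta u(g_0).$$

This is a polynomial of degree at most $i+1\le d$. By symmetry of higher derivatives, $dP_{i\beta}(g_0+h)=\partial_h^i\partial^\beta\omega(g_0)$. Hence (10) and (12) give $du(g)\in\operatorname{span}\{dP_{i\beta}(g)\}$ for $g$ near $g_0+\varepsilon\bar h$. ∎

### A.3 Size of a kernel trick: Proof of Lemma 11

For $\mathbf v=(v_0,\dots,v_k)\in(\mathcal B^*)^{k+1}$ and $s\in\mathbb R^k$, write $\mathbf v(s)=v_0+\sum_is_iv_i$. Let $\mathbf g=(g,h_1,\dots,h_k)$. The continuous functions $s\mapsto\langle G(\mathbf g(s)),v\rangle$, $v\in\mathcal B^*$, form a vector space. By hypothesis it has a subspace $\mathcal W$ of dimension $\binom{k+d}{d}$. Put

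$$\mathcal W^+=\mathcal W+s_1\mathcal W+\dots+s_k\mathcal W.$$

**Step 1: $\dim\mathcal W^+\le N$.** Every member of $\mathcal W^+$ has the form $s\mapsto\langle G(\mathbf g(s)),\mathbf v(s)\rangle$. If $\dim\mathcal W^+>N$, there are tuples $\mathbf v^0,\dots,\mathbf v^N$ and points $s^0,\dots,s^N$ for which the matrix $\big(\langle G(\mathbf g(s^a)),\mathbf v^l(s^a)\rangle\big)_{a,l}$ is invertible.

For $z\in\mathbb R^{N+1}$, let $\mathbf g_z=\mathbf g+\sum_lz_l\mathbf v^l$. The matrix above is the Jacobian at $0$ of the $C^1$ map $z\mapsto(\psi_{\mathbf g_z}(1,s^a))_a$. This map is therefore injective near $0$, and by (3) so is the continuous map $z\mapsto\kappa(\mathbf g_z)\in\mathbb R^N$. That contradicts invariance of domain.

**Step 2: $\dim\mathcal W^+\ge\binom{k+d+1}{d+1}$.** Let $\mathcal R=\mathbb R[s_1,\dots,s_k]$. The continuous functions on $\mathbb R^k$ form a torsion-free $\mathcal R$-module, because a nonzero polynomial is nonzero on a dense set. The finitely generated submodule $\mathcal R\mathcal W$ therefore embeds in a free module $\mathcal R^a$.

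Compose this embedding with $(p_1,\dots,p_a)\mapsto\sum_is_1^{iM}p_i$. For large $M$ we obtain an $\mathcal R$-linear map $\mathcal R\mathcal W\to\mathcal R$ that is injective on $\mathcal W$. It thus suffices to prove the bound when $\mathcal W$ consists of polynomials. After homogenizing with a new variable $s_0$, the space $\mathcal W$ consists of forms of one degree $e\ge d$, and $\mathcal W^+$ is the span of their products with linear forms.

Macaulay's theorem states that, among spaces of forms of given degree and dimension, this span is smallest for the span of an initial lexicographic segment of monomials (Bruns and Herzog, 1998, Section 4.2). The segment of size $\binom{k+d}{d}$ consists of $s_0^{e-d}$ times all monomials of degree $d$. Its products with linear forms span $s_0^{e-d}$ times all forms of degree $d+1$, a space of dimension $\binom{k+d+1}{d+1}$. ∎

### A.4 Low separating degree: Proof of Lemma 14

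Take a family as in Definition 2 with degrees at most $3$. Let $a$ be the number of its members of odd degree. Collect its quadratic members in a map $Q:X\to\mathbb R^s$, adding the zero form if there are none.

Suppose that $X$ is not Hilbertizable. Then no closed subspace $Z$ of finite codimension is Hilbertizable either. Let $S_Z$ be the unit sphere of $Z$, and put

$$C=\bigcap_Z\overline{Q(S_Z)},$$

where $Z$ ranges over these subspaces. This is a directed intersection of nonempty compact sets, so it is nonempty and compact.

If $0\notin\operatorname{conv}C$, there are a linear functional $\lambda$ and $c>0$ with $\lambda>c$ on $C$. By compactness, $\lambda\circ Q>c$ on $S_Z$ for some $Z$. Then $\sqrt{\lambda\circ Q}$ is an equivalent Hilbert norm on $Z$, which is impossible. Hence $0=\sum_i\theta_iw_i$ for finitely many $w_i\in C$ and $\theta_i>0$.

Call unit vectors $z_1,z_2,\dots$ *triangular* if each is orthogonal to its predecessors for the bilinear forms of $Q$, and is annihilated by chosen norming functionals of its predecessors. Extending such a sequence imposes only finitely many linear conditions. For $z=\sum_it_iz_i$ we have

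$$Q(z)=\sum_it_i^2Q(z_i),\qquad|t_i|\le2^{i-1}\|z\|. \tag{13}$$

The second bound follows from $|t_i|\le\|z\|+\sum_{l<i}|t_l|$.

In any $Z$ we can choose a triangular sequence with $Q(z_i)$ arbitrarily close to $w_i$. The vector $z=\sum_i\sqrt{\theta_i}\,z_i$ then has norm at least $\sqrt{\theta_1}$, while $Q(z)$ is arbitrarily small. Thus $0\in C$.

Given $\varepsilon>0$, we can now choose a triangular sequence of length $a+1$ with $|Q(z_i)|\le\varepsilon$. By (13), $|Q|\le4^{a+1}\varepsilon$ on the unit sphere of its span. By the Borsuk–Ulam theorem, the $a$ members of odd degree have a common zero on that sphere. Since $\varepsilon$ is arbitrary, this contradicts Definition 2. ∎
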